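\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\newcommand{\tn}[1]{\|#1\|_{\Sigma}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\bK}{\mathbf K}
\newcommand{\bet}{\boldsymbol\eta}

\begin{document}

\title{\textbf{PANEL COINTEGRATION WITH MORE GLOBAL\\ STOCHASTIC TRENDS THAN TIME PERIODS}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many unobserved global stochastic trends a cointegrated panel can contain before its slope ceases to be estimable. There are $n$ units, $T$ periods and at most $r$ trends. The loadings are non-random with bounded mean square, the shocks form a short-memory linear process with independent innovations, and the regressors may be endogenous but are not cointegrated with the trends. If $n,T\to\infty$ and $r/n$ stays bounded away from one from below, a bounded slope can be estimated uniformly consistently if and only if $r=o(T\log^2T)$. The trends may therefore outnumber the time periods by a diverging factor. When $r\ge5T$ and $n\ge T\log^2T$, the minimax error is of exact order $\min\{1,r/(T\log^2T)\}$. It is attained by an estimator that extrapolates ridge-weighted long-run covariances and estimates no trend. If the factors are equally pervasive, $r\ge5T$ and $r=o(n)$, the threshold becomes $\log r/\log T\to1$. In both results it is essential that the trends are stochastic: no estimator is uniformly consistent conditionally on a typical realized path when $r\ge5T$.

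\bigskip\noindent\textit{JEL Classification}: C13; C33; C38
\end{abstract}

\section{Introduction}

This paper studies the estimation of a common cointegrating slope when the units of a panel share many unobserved stochastic trends. The question is how large the number of trends, $r$, can be relative to the number of units, $n$, and the number of periods, $T$. A method that estimates the trends and projects them out needs $r<\min(n,T)$. We show that the true limit on the time side is not $T$ but $T\log^2T$.

Bai, Kao and Ng (2009) pointed out that omitted global trends make pooled least squares inconsistent. They treated the trends as parameters and obtained $\sqrt nT$ consistent continuously-updated (Cup) estimators for fixed $r$. Their production function example suggests why $r$ need not be small. Permanent productivity shocks can be specific to a sector, a region or a technology, and each of them moves inputs as well as output. A panel of thousands of firms may contain hundreds of such trends and cover a few dozen years. Once $r\ge T$, the trend paths generically span every $T$-vector, and projecting them out removes all of the data.

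Later work has relaxed other conditions. Kapetanios, Pesaran and Yamagata (2011) use cross-section averages as proxies for non-stationary factors. Peng et al.\ (2021) allow factors of unknown orders of magnitude. Chudik, Pesaran and Smith (2025) allow $n$ to be large relative to $T$ when the factors are stationary. In the interactive effects model of Bai (2009), Moon and Weidner (2015) allow the number of factors to be overstated, and Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) allow the factors to be weak. Closest to our question are Freeman and Weidner (2023) and Juodis and Weidner (2026). They admit infinitely many factors, but require the common component to be well approximated by a matrix of rank $o(\min(n,T))$. We know of no consistency result that covers $T$ or more factors of comparable size with unrestricted correlation between the loadings of the errors and those of the regressors.

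We keep the main features of the model of Bai, Kao and Ng. The loadings have bounded mean square, the shocks are serially correlated and heterogeneous, and the regressors are endogenous and not cointegrated with the trends. We take the slope to be bounded, the loadings to be non-random, and the innovations to have independent coordinates. Under these conditions (Assumptions \ref{load}--\ref{trend}) there are three results.

First, if $n,T\to\infty$ and $\limsup r/n<1$, uniformly consistent estimation is possible if and only if
\[
r=o(T\log^2T).
\]
No condition is placed on the strength of the trends or on $n/T$, and any number of stationary factors may be present. Second, when $r\ge5T$ and $n\ge T\log^2T$, the minimax error is of order $\min\{1,r/(T\log^2T)\}$. The lower bound holds for every $n$, so more units cannot substitute for a longer sample. Third, suppose the factors are equally pervasive, $r\ge5T$ and $r=o(n)$. Then the threshold rises to $r=T^{1+o(1)}$, and if $r/T$ is bounded the error is at most of the order of a negative power of $T$ plus $r/n$.

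The estimator does not recover any trend. It uses the stationarity of the trend increments to learn a few weighted traces of population covariance matrices, and then extrapolates them to a weighting under which the trends nearly vanish. We also show that no procedure can succeed conditionally on a typical realized path when $r\ge5T$. With many trends, whether they are modelled as stochastic or as parameters decides whether the slope can be estimated.

Several ideas come from outside panel econometrics. Kong and Valiant (2017) showed that a bounded population spectrum in dimension $d$ can be learned from $d^{1-o(1)}$ independent observations, building on the moment estimators and lower bounds of Li, Nguyen and Woodruff (2014). Our threshold for pervasive trends is the counterpart of their result. Pairing polynomial approximation with moment matching goes back to Lepski, Nemirovski and Spokoiny (1999), and our use of Chebyshev polynomials follows the treatment of unseen species by Wu and Yang (2019). The leave-one-out analysis of resolvents is that of Marchenko and Pastur (1967) and Silverstein and Bai (1995). Extrapolation in a tuning parameter recalls Cook and Stefanski (1994). The additional ingredients here are a rational filter that needs no bound on the spectrum, a matrix-valued ridge penalty that corrects for serial dependence, and a construction in which common trends imitate idiosyncratic ones.

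Section 2 presents the model and shows that least squares estimators fail. Section 3 develops the estimator and proves its optimality. Section 4 considers pervasive trends and conditioning on the trends. Section 5 concludes. All proofs are in the appendix.

\section{The Model}

Let $y_t$ and $x_{1t},\dots,x_{kt}$ be the $n$-vectors of outcomes and regressors, observed for $t=0,\dots,T$. The model is
\begin{equation}\label{model}
y_t=\alpha+\sum_{a=1}^k\beta_ax_{at}+\Lambda F_t+u_t,\qquad x_{at}=\Gamma_aF_t+\xi_{at},
\end{equation}
with $\Delta F_t=\eta_t$ and $\Delta\xi_{at}=\zeta_{at}$. The latent vector $F_t$ has any finite dimension $p$, and $\Lambda$ and $\Gamma_a$ are $n\times p$ loading matrices. The unit effects $\alpha$ and the initial values $F_0,\xi_{a0}$ are unrestricted. Write $\zeta_t=(\zeta_{1t}',\dots,\zeta_{kt}')'$ and
\[
L=\Lambda\Lambda'+\sum_{a=1}^k\Gamma_a\Gamma_a'.
\]

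We use $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\preceq$ for the semidefinite order. The number of regressors $k$ and a bound $M\ge300$ are fixed. Positive constants $c$, $C$ and $T_0$ depend only on $(k,M)$ and may change from line to line. Throughout, $T\ge T_0$.

\begin{assu}\label{load}
The loadings are non-random, $\tr L\le Mn$, and $\|\beta\|\le M$.
\end{assu}

\begin{assu}\label{lin}
Let $w_t=(u_t',\zeta_t',\eta_t')'$. Then $w_t=\sum_{h\ge0}\Pi_hv_{t-h}$, where $\sum_h(1+h)\|\Pi_h\|\le M$ and $\Pi_0\Pi_0'\succeq I/M$. The vectors $v_t$ are i.i.d.\ over $t$. Their coordinates are independent, with mean zero, variance one and eighth moments at most $M$.
\end{assu}

\begin{assu}\label{trend}
\begin{enumerate}
\item[(a)] The long-run covariance matrix of $\eta_t$ has rank at most $r$.
\item[(b)] For all $d_1\in\mathbb R^{nk}$ and $d_2\in\mathbb R^p$, the long-run variance of $d_1'\zeta_t+d_2'\eta_t$ is at least $\|d_1\|^2/M$.
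\end{enumerate}
\end{assu}

Assumption \ref{load} keeps the average variance of the differenced series bounded however many trends there are. The trends may be strong, weak or local, and $\Lambda$ may be related to the $\Gamma_a$ in any way. Assumption \ref{lin} allows heterogeneous serial correlation, weak cross-sectional dependence, and correlation of $u_t$ with past, present and future increments of the regressors and the trends. In Assumption \ref{trend}(a), $r$ counts stochastic trends only, so the number of stationary factors is unrestricted. Assumption \ref{trend}(b) is a uniform version of the condition in Bai, Kao and Ng (2009) that the regressors and the trends are not cointegrated.

Let $\cP=\cP(n,T,r)$ be the set of models that satisfy Assumptions \ref{load}--\ref{trend}. The minimax risk is
\[
\cR(n,T,r)=\inf_{\hat\beta}\,\sup_{\cP}\,E\|\hat\beta-\beta\|.
\]
Let $\cG\subset\cP$ be the Gaussian submodel in which $p\le r$, $w_t$ is i.i.d.\ $N(0,I)$, and $\alpha$, $F_0$ and $\xi_{a0}$ are zero. All of our negative results hold within $\cG$.

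Some restriction on $r/n$ is needed. If $k=1$, $p=n$ and $\Gamma_1=I$, the models in $\cG$ with $(\beta,\Lambda)=(0,I)$ and $(\beta,\Lambda)=(1,-I)$ generate the same law. Thus $\beta$ is not identified when $r\ge n$. The usual estimators fail well before this point.

\begin{prop}\label{ls}
Let $k=1$ and consider the model in $\cG$ with $p=r$, $\Lambda=\Gamma_1$ and $\Lambda'\Lambda=(n/r)I_r$. Suppose $T\to\infty$, $r\ge5T$ and $r/n\to0$. Let $\mathbf x_i$ and $\mathbf y_i$ collect the observations on unit $i$ for $t=1,\dots,T$, and let
\[
\tilde\beta=\Big(\sum_i\mathbf x_i'V\mathbf x_i\Big)^{-1}\sum_i\mathbf x_i'V\mathbf y_i,
\]
where $V\ne0$ is a positive semidefinite matrix that may depend on the data in any way. Then $P(\tilde\beta-\beta>1/5)\to1$.
\end{prop}

This covers the pooled least squares, within, first-difference and pooled common correlated effects estimators. It also covers the uncorrected Cup estimator with any number of fitted factors below $T$.

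\section{Estimation}

We first construct an infeasible estimator from population covariances. We then show that it can be approximated from the sample, and finally that its error cannot be improved.

\subsection{Estimation when the covariances are known}

Let $z_{0t}=\Delta y_t/\sqrt n$ and $z_{at}=\Delta x_{at}/\sqrt n$ for $a=1,\dots,k$. Define the $n\times n$ matrices
\[
\Sigma=\sum_{a=0}^k\Var(z_{at}),\qquad\Omega_{aa'}=\sum_{h=-\infty}^\infty E(z_{a,t+h}z_{a't}').
\]
The assumptions imply $\tr\Sigma\le C$. For a symmetric $n\times n$ matrix $W$, let $S(W)$ be the $(k+1)\times(k+1)$ matrix with entries $\tr(W\Omega_{aa'})$. Let $S_{xx}$ be its block with $a,a'\ge1$, and let $S_{xy}$ be the vector with $a\ge1$, $a'=0$. Then $S_{xx}^{-1}S_{xy}$ is a cross-sectionally weighted version of the long-run average coefficient of Phillips and Moon (1999).

\begin{prop}\label{infeas}
Under Assumptions \ref{load}--\ref{trend}, if $W\succeq0$ commutes with $\Sigma$, then
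\[
S_{xx}(W)\succeq\frac{\tr W}{Mn}I_k,\qquad\|S_{xy}(W)-S_{xx}(W)\beta\|\le Cr\|\Sigma W\|.
\]
\end{prop}

This is where cointegration is used. The differenced error $\Delta u_t$ has no long-run covariance with the regressors, whatever its short-run correlation with them. What remains of the bias has rank at most $r$.

We therefore want $\|\Sigma W\|=o(1/r)$ with $\tr W$ of order $n$. Let
\[
\ell=\lfloor T^{1/4}\rfloor,\qquad B=\lfloor T/(2\ell)\rfloor,\qquad m=B\ell,
\]
and consider the ridge weights
\[
G_\kappa=(I_n+m\Sigma/\kappa)^{-1}.
\]
They satisfy $\|\Sigma G_\kappa\|\le\kappa/m$. The next subsection shows that $S(G_\kappa)$ can be estimated for $\kappa$ above a constant $\kappa_0$. That alone leaves a bias of order $r/T$. To go further we combine $J$ values of $\kappa$ with weights of alternating sign. Let
\begin{equation}\label{weights}
d_j=1+\frac jJ,\qquad A=\sum_{j=1}^J\frac1{d_j},\qquad c_j=\frac1{(Ad_j)^2}\prod_{l\ne j}\frac{d_l+d_j}{d_l-d_j},
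\end{equation}
and define
\begin{equation}\label{filter}
f(s)=\sum_{j=1}^Jc_j\frac{d_j^2}{d_j^2+s},\qquad\kappa_j=d_j^2\kappa_0,\qquad W=\sum_{j=1}^Jc_jG_{\kappa_j}=f(m\Sigma/\kappa_0).
\end{equation}

\begin{lem}\label{fejer}
With the weights (\ref{weights}), $f(0)=1$ and
\[
f(s)=\frac1{A^2s}\sin^2\Big(\sum_{j=1}^J\arctan\frac{\sqrt s}{d_j}\Big),\qquad s>0.
\]
Moreover, (a) $0\le sf(s)\le4/J^2$ for $s\ge0$; (b) $f\ge1/4$ on $[0,J^{-2}]$ and $f\ge1$ on $(-1,0)$; (c) $\sum_j|c_j|\le(8e)^J$.
\end{lem}

Thus $f$ is a rational analogue of the Fej\'er kernel. It divides the bias by $J^2$ and multiplies the sampling error by at most $(8e)^J$. The sampling error is a negative power of $T$, so $J$ can be of order $\log T$. This is the source of the factor $\log^2T$.

\subsection{Unknown covariances and the extrapolated ridge estimator}

The sample covariance matrix cannot simply replace $\Sigma$ in $G_\kappa$, because its rank may be far below $r$. The penalty must be adjusted, and under serial dependence the adjustment is a matrix.

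Divide the periods $1,\dots,2m$ into $2B$ consecutive blocks of length $\ell$. Let $q=(k+1)\ell$, and let $Z_j$ be the $n\times q$ matrix with columns $z_{at}$ for $t$ in block $j$, ordered by $a$ and then by $t$. For a symmetric $n\times n$ matrix $D$, define the linear maps
\[
\Phi(D)=E(Z_1'DZ_1),\qquad\hat\Phi(D)=\frac1B\sum_{j=B+1}^{2B}Z_j'DZ_j.
\]
The matrix $D$ is held fixed in the expectation. Both $\tr\Sigma$ and $\|\Phi(I)\|$ are bounded over $\cP$; see (\ref{R}) and (\ref{phi}). Fix a constant $\kappa_0=\kappa_0(k,M)$ such that, on $\cP$,
\begin{equation}\label{kappa}
\kappa_0\ge\max\{1,\,4\tr\Sigma,\,4\|\Phi(I)\|\}.
\end{equation}
For $\kappa\ge\kappa_0$, consider two equations in an $n\times n$ matrix $G$ and a $q\times q$ matrix $K$:
\begin{align}
G&=\Big(I_n+\sum_{j=1}^BZ_jK^{-1}Z_j'\Big)^{-1},\label{it1}\\
K&=\kappa I_q-\hat\Phi(G).\label{it2}
\end{align}
The first uses the first half of the sample and the second uses the second half. They are solved by iteration from $K=\kappa I_q$. By the Woodbury formula, the iteration needs only inner products of the $z_{at}$. Let $\cE$ be the event $\|\hat\Phi(I)\|\le\kappa_0/2$.

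\begin{prop}\label{ridge}
Suppose Assumptions \ref{load} and \ref{lin} hold and $\kappa\in[\kappa_0,4\kappa_0]$. Then $P(\cE^c)\le CT^{-1/4}$. On $\cE$ the iteration converges geometrically to a limit $(\hat G_\kappa,\hat K_\kappa)$, and
\[
E\big[\|\hat\Phi(\hat G_\kappa)-\Phi(G_\kappa)\|\,1_{\cE}\big]\le CT^{-1/16}.
\]
\end{prop}

The bound does not depend on $n$ or $r$. Let $\iota$ be the $\ell$-vector of ones and $U=\ell^{-1/2}I_{k+1}\otimes\iota$. Then $U'\Phi(G_\kappa)U$ is the Bartlett approximation to $S(G_\kappa)$. The \emph{extrapolated ridge} estimator is defined by
\begin{equation}\label{er}
\hat S=\sum_{j=1}^Jc_j\,U'\hat\Phi(\hat G_{\kappa_j})U,\qquad\hat\beta_{ER}=\hat S_{xx}^{-1}\hat S_{xy},
\end{equation}
followed by projection on the ball of radius $M$. We set $\hat\beta_{ER}=0$ if $\cE$ fails or $\hat S_{xx}$ is singular. The estimator does not require $r$ or $p$.

\begin{thm}\label{upper}
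Let $n\ge T$ and $1\le J\le2\sqrt{n/T}$. Under Assumptions \ref{load}--\ref{trend},
\[
E\|\hat\beta_{ER}-\beta\|\le C\Big\{\frac r{TJ^2}+(8e)^JT^{-1/16}\Big\}.
\]
In particular, with $J=\lceil\min\{(\log T)/100,\sqrt{n/T}\}\rceil$,
\[
\sup_{\cP}E\|\hat\beta_{ER}-\beta\|\le C\Big\{\frac r{T\log^2T}+\frac rn+T^{-1/32}\Big\}.
\]
\end{thm}

For example, in the design of Proposition \ref{ls} with $r=\lceil T\log T\rceil$ and $r=o(n)$, every estimator covered by that proposition is inconsistent and $\hat\beta_{ER}$ is consistent. The numerical constants in the theorem were chosen to shorten the proofs and are not recommendations for practice.

\subsection{The largest number of trends}

The slope is identified by the idiosyncratic trends $\xi_{at}$ in the regressors. The obstacle is that many common trends can imitate a small idiosyncratic one. The next proposition makes this precise. For an integer $N$ and a finite measure $\mu$ on $(0,1]$, let $\{\sigma_j\}$ consist of $N$ ones together with the points of a Poisson process with intensity $\mu$. With $g_j$ independent $N(0,I_T)$ vectors, put
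\begin{equation}\label{Q}
Q(\mu)=\frac1N\sum_j\sigma_jg_jg_j'.
\end{equation}

\begin{prop}\label{imit}
Let $N\ge2T$, $0<\varepsilon\le1/4$, and
\[
J_N=\Big\lceil\frac{8\log N}{\log(2N/(3T))}\Big\rceil,\qquad\varrho=9^{J_N\sqrt\varepsilon},\qquad0<\delta\le1/\varrho.
\]
There are measures $\mu_+$ and $\mu_-$ on $[\varepsilon,1]$ with
\[
\int d(\mu_++\mu_-)\le\delta N\varrho/\varepsilon,\qquad\int\sigma\,d(\mu_++\mu_-)\le N,
\]
such that the total variation distance between $Q(\mu_+)$ and $Q(\mu_-)+\delta I_T$ is at most $1/N$.
\end{prop}

Think of $g_j$ as the increments of trend $j$, and of $\sigma_j/N$ as the variance of its loadings. Then $Q(\mu)$ is the covariance matrix across units of the common increments, which is what an infinitely wide panel would reveal. The term $\delta I_T$ is what an idiosyncratic random walk would add to it.

\begin{thm}\label{lower}
If $r\ge5T$, then for every $n$,
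\[
\cR(n,T,r)\ge\inf_{\hat\beta}\sup_{\cG}E\|\hat\beta-\beta\|\ge c\min\Big\{1,\frac r{T\log^2T}\Big\}.
\]
If also $n\ge T\log^2T$, then $\cR(n,T,r)\le C\min\{1,r/(T\log^2T)\}$, and $\hat\beta_{ER}$ attains this bound.
\end{thm}

The lower bound uses i.i.d.\ Gaussian shocks and an exogenous $u_t$. In the range where the two bounds match, endogeneity, serial correlation and stationary factors therefore cost at most a constant factor.

The term $r/n$ in Theorem \ref{upper} is not an obstacle to consistency. When $r$ is proportional to $n$, Proposition \ref{ridge} can be used to estimate a smoothed rank of the long-run covariance matrix of $\Delta y_t-\sum_ab_a\Delta x_{at}$ and to minimize it over $b$. This leads to the main result.

\begin{thm}\label{main}
Let $n,T\to\infty$ with $\limsup r/n<1$. For the class defined by Assumptions \ref{load}--\ref{trend},
\[
\cR(n,T,r)\to0\qquad\text{if and only if}\qquad\frac r{T\log^2T}\to0.
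\]
\end{thm}

\section{Further issues}

\subsection{Pervasive trends}

The least favorable models in Theorem \ref{lower} have trends of very different strengths. The usual assumption in the factor literature is that all factors have comparable strength. For growing $r$, it takes the following form.

\begin{assu}\label{perv}
Every nonzero eigenvalue of $L$ lies in $[n/(Mr),\,Mn/r]$.
\end{assu}

Let $\cR^*(n,T,r)$ be the minimax risk under Assumptions \ref{load}--\ref{perv}.

\begin{thm}\label{pervthm}
Let $5T\le r\le n/16$ and $\vartheta=\log T/\log(r/T)$. Then
\[
c\,e^{-C\vartheta}\le\cR^*(n,T,r)\le C\big(e^{-c\vartheta}+r/n\big).
\]
Hence, if $T\to\infty$, $r\ge5T$ and $r/n\to0$, then $\cR^*\to0$ if and only if $\log r/\log T\to1$.
\end{thm}

The upper bound is attained by (\ref{er}) with different weights $c_j$, which depend on $r$. If $r/T$ is bounded, $e^{-c\vartheta}$ is at most a negative power of $T$. Consistency remains possible with $r=T\log^aT$ for every $a>0$, provided $r=o(n)$.

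\subsection{Conditioning on the trends}

For fixed $r$ it is customary to treat $F$ as a parameter, or to condition on it. This is no longer harmless when $r$ is large. Let $\bet=(\eta_1,\dots,\eta_T)$.

\begin{prop}\label{cond}
Let $k=1$, and let $\bet_0$ be any $r\times T$ matrix with $\bet_0'\bet_0\succeq TI_T$. For every estimator, including those that use $F$,
\[
\sup_{\cG:\,p=r}P\big(|\hat\beta-\beta|\ge1/2\ \big|\ \bet=\bet_0\big)\ge0.49.
\]
If $r\ge5T$ and $T\to\infty$, then $\bet'\bet\succeq TI_T$ with probability tending to one in these models.
\end{prop}

There is no conflict with Theorem \ref{upper}, because the worst loadings in Proposition \ref{cond} depend on $\bet_0$. The substantive condition behind our positive results is that the loadings are not chosen in view of the realized shocks. Random loadings that are independent of the shocks are covered by conditioning on them, whenever they satisfy Assumption \ref{load}.

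\section{Conclusion}

Estimating a panel cointegrating slope does not require estimating the global trends. Under Assumptions \ref{load}--\ref{trend}, with $r/n$ bounded below one, a panel of length $T$ can bear $o(T\log^2T)$ trends and no more. The price is a slow rate: with $5T$ or more trends of unrestricted strength, no estimator has worst-case error of smaller order than $1/\log^2T$, however wide the panel is.

These results concern orders of magnitude. We derive no limiting distribution and report no simulations, and the logarithmic gain may be small at usual sample sizes. The estimator is not meant to replace the Cup estimators when $r$ is small. The exact rate for $r<5T$ or $n<T\log^2T$ is not determined here.

\appendix
\section*{Appendix}
\renewcommand{\thelem}{A.\arabic{lem}}\setcounter{lem}{0}

For a random matrix $X$, write $\|X\|_{(s)}=(E\|X\|_F^s)^{1/s}$. For an $n\times n$ matrix $D$, write $\tn D=\|\Sigma^{1/2}D\Sigma^{1/2}\|_*$. We use the following bound of Davidson and Szarek (2001). The singular values of an $N_1\times N_2$ standard Gaussian matrix, $N_1\ge N_2$, lie in
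\begin{equation}\label{DS}
[\sqrt{N_1}-\sqrt{N_2}-x,\ \sqrt{N_1}+\sqrt{N_2}+x]
\end{equation}
with probability at least $1-2e^{-x^2/2}$.

\paragraph{Proof of Proposition \ref{ls}.}
Let $\boldsymbol\zeta$ and $\mathbf u$ be the $n\times T$ matrices of the $\zeta_t$ and $u_t$, and let $D$ be the $T\times T$ lower triangular matrix of ones, so that $\|D^{-1}\|\le2$. The $n\times T$ matrices of regressors and of errors $y_t-\beta x_{1t}$ are $XD'$ and $YD'$, where $X=\boldsymbol\zeta+\Lambda\bet$ and $Y=\Lambda\bet+\mathbf u(D')^{-1}$. Put $Q=\bet'\bet/r$. Since $(1-5^{-1/2})^2>0.3$, (\ref{DS}) gives $0.3I\preceq Q\preceq4I$ with probability tending to one. The cross products in $X'X$ and $X'Y$ have norm $O_p(\sqrt{nT})$, by (\ref{DS}) applied conditionally. As $T/n\to0$,
\[
X'X/n=I+Q+o_p(1),\qquad X'Y/n=Q+o_p(1)
\]
in spectral norm. Let $\tilde V=D'VD$ and $\omega=\tr(\tilde VQ)/\tr\tilde V$. Uniformly in $V$,
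\[
\tilde\beta-\beta=\frac{\omega+o_p(1)}{1+\omega+o_p(1)},
\]
and $\omega\in[0.3,4]$ with probability tending to one. Finally, $0.3/1.3>1/5$. \qed

\begin{lem}\label{rep}
Under Assumptions \ref{load} and \ref{lin}, $c(I+L)\preceq n\Sigma\preceq C(I+L)$, and
\begin{equation}\label{R}
z_{at}=\Sigma^{1/2}\sum_{h\ge0}\Psi_{ah}v_{t-h},\qquad\tr\Sigma+\sum_{h\ge0}(1+h)\psi_h\le C,\qquad\psi_h=\max_a\|\Psi_{ah}\|.
\end{equation}
\end{lem}

\begin{proof}
Let $\tilde w_t=(\Delta u_t',\zeta_t',\eta_t')'=\sum_h\tilde\Pi_hv_{t-h}$. Then $\tilde\Pi_0=\Pi_0$ and $\sum_h(1+h)\|\tilde\Pi_h\|\le3M$, so $I/M\preceq\Var(\tilde w_t)\preceq9M^2I$. Let $\Gamma_\beta=\sum_a\beta_a\Gamma_a$, and let $e_a$ be the $a$th unit vector in $\mathbb R^k$. Then $z_{at}=n^{-1/2}D_a\tilde w_t$, where
\[
D_0=(I_n,\ \beta'\otimes I_n,\ \Lambda+\Gamma_\beta),\qquad D_a=(0,\ e_a'\otimes I_n,\ \Gamma_a).
\]
We have
\[
\sum_{a=0}^kD_aD_a'=(1+k+\|\beta\|^2)I+\sum_a\Gamma_a\Gamma_a'+(\Lambda+\Gamma_\beta)(\Lambda+\Gamma_\beta)'.
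\]
Since $\Gamma_\beta\Gamma_\beta'\preceq M^2\sum_a\Gamma_a\Gamma_a'$, this lies between $c(I+L)$ and $C(I+L)$. The first claim and the trace bound follow. Take $\Psi_{ah}=(n\Sigma)^{-1/2}D_a\tilde\Pi_h$. From $n\Sigma\succeq D_aD_a'/M$ we get $\|\Psi_{ah}\|\le\sqrt M\|\tilde\Pi_h\|$.
\end{proof}

\paragraph{Proof of Proposition \ref{infeas}.}
For a unit vector $d\in\mathbb R^k$, Assumption \ref{trend}(b) shows that the long-run covariance matrix of $\sum_{a\ge1}d_az_{at}$ is at least $I/(Mn)$. This gives the first claim.

Let $\Psi_a=\sum_h\Psi_{ah}$, so that $\Omega_{aa'}=\Sigma^{1/2}\Psi_a\Psi_{a'}'\Sigma^{1/2}$. Let $\Pi_\eta$ be the rows of $\sum_h\Pi_h$ that correspond to $\eta_t$. The rows of $\sum_h\tilde\Pi_h$ that correspond to $\Delta u_t$ vanish, so
\[
\Psi_e:=\Psi_0-\sum_{a\ge1}\beta_a\Psi_a=(n\Sigma)^{-1/2}\Lambda\Pi_\eta.
\]
This matrix has norm at most $C$, and rank at most $r$ by Assumption \ref{trend}(a). The $a$th entry of $S_{xy}-S_{xx}\beta$ is $\tr(\Sigma W\Psi_a\Psi_e')$. Its modulus is at most $\|\Sigma W\|\|\Psi_a\Psi_e'\|_*\le Cr\|\Sigma W\|$. \qed

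\paragraph{Proof of Lemma \ref{fejer}.}
Define a polynomial $P$, of degree at most $(J-1)/2$, by
\[
P(-x^2)=\frac1{2x}\Big\{\prod_l(d_l+x)-\prod_l(d_l-x)\Big\}.
\]
The angle $\theta(s)=\sum_l\arctan(\sqrt s/d_l)$ is an argument of $\prod_l(d_l+\mathrm i\sqrt s)$. Therefore
\[
\frac{\sin^2\theta(s)}{A^2s}=\frac{P(s)^2}{A^2\prod_l(d_l^2+s)}.
\]
The numerator has degree less than $J$, and $P(-d_j^2)=\prod_{l\ne j}(d_l+d_j)$. The partial fraction expansion of the right side is thus $f$.

As a polynomial in $x$, $P(-x^2)$ has non-negative coefficients and constant term $A\prod_ld_l$. Hence $f(0)=1$ and $f\ge1$ on $(-1,0)$. Part (a) follows from $A\ge J/2$. If $0<s\le J^{-2}$, then $A\sqrt s\le1$, so $(\pi/4)A\sqrt s\le\theta(s)\le1$. Then $\sin\theta\ge2\theta/\pi$ gives $f(s)\ge1/4$. For (c), $Ad_j\ge1$ implies
\[
\sum_j|c_j|\le\sum_j\frac{(4J)^{J-1}}{(j-1)!(J-j)!}=\frac{(8J)^{J-1}}{(J-1)!}\le(8e)^J.
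\]
\qed

\bigskip
We turn to Proposition \ref{ridge}. Its proof uses only (\ref{R}), the identity $\Sigma=\sum_a\Var(z_{at})$, the conditions on $v_t$, and (\ref{kappa}). It also applies when $k=0$, which is needed for Theorem \ref{main}. Part (b) of the next lemma is the projection argument of Wu (2005).

\begin{lem}\label{tools}
(a) Let $v$ stack innovations that satisfy Assumption \ref{lin}, and let $D$ be non-random. Then $\|Dv\|_{(8)}\le C\|D\|_F$ and $\Var(v'Dv)\le C\|D\|_F^2$.

(b) Let $X_t=g(V_t,V_{t-1},\dots)$ be matrix-valued with finite fourth moment, where the $V_t$ are i.i.d. Let $X_t^{(h)}$ be $X_t$ with $V_{t-h}$ replaced by an independent copy. For any finite set of dates $\mathcal I$,
\[
\Big\|\sum_{t\in\mathcal I}(X_t-EX_t)\Big\|_{(4)}\le C|\mathcal I|^{1/2}\sum_{h\ge0}\|X_t-X_t^{(h)}\|_{(4)}.
\]
\end{lem}

\begin{proof}
Burkholder's inequality in Hilbert space gives $\|\sum_iY_i\|_{(s)}^2\le C\sum_i\|Y_i\|_{(s)}^2$ for martingale differences $Y_i$ and $s=4,8$. This proves the first bound in (a). The second follows by expanding the square. For (b), write $X_t-EX_t=\sum_h(E_{t-h}-E_{t-h-1})X_t$, where $E_t$ conditions on $V_t,V_{t-1},\dots$. For fixed $h$ the summands are martingale differences in $t$. By Jensen's inequality their norm is at most $\|X_t-X_t^{(h)}\|_{(4)}$.
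\end{proof}

By (\ref{R}), for any unit vector $d\in\mathbb R^q$ we can write $Z_jd=\Sigma^{1/2}Pv$ with $\|P\|\le\sqrt{k+1}\sum_h\psi_h\le C$. Consequently, for symmetric $D$,
\begin{equation}\label{phi}
\|\Phi(D)\|\le C\tn D\le C\|D\|.
\end{equation}
If $D$ is independent of $Z_j$, Lemma \ref{tools}(a) applied to each column gives
\begin{equation}\label{DZ}
\|\Sigma^{1/2}DZ_j\|_{(4)}\le C\sqrt\ell\,\|\Sigma^{1/2}D\Sigma^{1/2}\|_{(4)}.
\end{equation}

For $j\le B$, obtain $\tilde Z_j$ from $Z_j$ by replacing all innovations dated before block $j$ by independent copies, drawn afresh for each $j$. The $\tilde Z_j$ are i.i.d.\ with the law of $Z_1$. Let $\cK$ be the set of symmetric $K$ with $(\kappa/2)I\preceq K\preceq\kappa I$. Write $G(K)$ for the right side of (\ref{it1}), and $\tilde G(K)$ for the same matrix built from the $\tilde Z_j$. A subscript $-j$ means that block $j$ is omitted.

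Let $Z=(Z_1,\dots,Z_B)$ and $\bK=I_B\otimes K$. Since $x/(1+x^2)\le1/2$, the singular value decomposition of $Z\bK^{-1/2}$ gives
\begin{equation}\label{half}
\|G(K)Z\bK^{-1}\|\le(2\kappa)^{-1/2},\qquad K\in\cK.
\end{equation}
The identity $G(K_1)-G(K_2)=G(K_1)Z\bK_1^{-1}(\bK_1-\bK_2)\bK_2^{-1}Z'G(K_2)$ then shows that
\[
\|G(K_1)-G(K_2)\|\le\|K_1-K_2\|/(2\kappa).
\]
The same bounds hold for $\tilde G$ and $\tilde G_{-1}$. Also, $\hat\Phi$ preserves the semidefinite order, so $\|\hat\Phi(D)\|\le\|D\|\|\hat\Phi(I)\|$, and likewise for $\Phi$. Hence, on $\cE$, the map $K\mapsto\kappa I-\hat\Phi(G(K))$ sends $\cK$ into itself and is a contraction with constant $1/4$. By (\ref{kappa}), so is the non-random map $K\mapsto\kappa I-\Phi(E\tilde G_{-1}(K))$. Let $K^\circ$ be the fixed point of the latter. In the next three lemmas all resolvents are evaluated at $K=K^\circ$. With $\bar G=E\tilde G_{-1}$,
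\begin{equation}\label{fix}
K^\circ+\Phi(\bar G)=\kappa I.
\end{equation}

\begin{lem}\label{apriori}
Let $D$ be $G$, $G_\kappa$, or $\tilde G$ with at most two blocks omitted. Then $\|\Sigma^{1/2}D\Sigma^{1/2}\|_{(4)}\le Cm^{-1/2}$.
\end{lem}

\begin{proof}
For $G_\kappa$, use $\tr(\Sigma G_\kappa\Sigma G_\kappa)\le(\kappa/m)\tr\Sigma$. In the other cases, let $Y$ collect the blocks that are used, and let $m'\ge m/2$ be the number of periods in them. Apply Lemma \ref{tools}(b) to $X_t=\sum_az_{at}z_{at}'$. By Lemma \ref{tools}(a) and H\"older's inequality, $\|X_t-X_t^{(h)}\|_{(4)}\le C\psi_h$. Hence
\[
\|YY'/m'-\Sigma\|_{(4)}\le Cm^{-1/2}.
\]
For the $\tilde Z_j$, the lemma is applied within each block, and the independent blocks are then summed.

Since $D^{-1}\succeq YY'/\kappa$, the matrix $D^{1/2}YY'D^{1/2}$ has norm at most $\kappa$. Its rank is at most $(k+1)m'$. Therefore
\[
\|\Sigma^{1/2}D\Sigma^{1/2}\|_F=\|D^{1/2}\Sigma D^{1/2}\|_F\le\kappa\sqrt{(k+1)/m'}+\|YY'/m'-\Sigma\|_F.\qedhere
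\]
\end{proof}

\begin{lem}\label{iid}
$E\|\Phi(\tilde G)-\Phi(\bar G)\|+\|\Phi(\bar G)-\Phi(G_\kappa)\|\le CqB^{-1/2}$.
\end{lem}

\begin{proof}
Let $Q_j=\tilde Z_j'\tilde G_{-j}\tilde Z_j\succeq0$. The Woodbury formula gives
\begin{equation}\label{wood}
\begin{aligned}
\tilde G_{-j}-\tilde G&=\tilde G_{-j}\tilde Z_j(K+Q_j)^{-1}\tilde Z_j'\tilde G_{-j},\\
\tilde G\tilde Z_jK^{-1}&=\tilde G_{-j}\tilde Z_j(K+Q_j)^{-1}.
\end{aligned}
\end{equation}
By (\ref{DZ}) and Lemma \ref{apriori},
\begin{equation}\label{small}
\|\Sigma^{1/2}\tilde G_{-j}\tilde Z_j\|_{(4)}+\|\Sigma^{1/2}G_\kappa\tilde Z_j\|_{(4)}\le CB^{-1/2}.
\end{equation}
The first line of (\ref{wood}) then yields
\begin{equation}\label{loo}
E\tn{\tilde G_{-j}-\tilde G}^2\le CB^{-2}.
\end{equation}
The same bound holds for the effect of omitting a further block from $\tilde G_{-1}$.

Consider an entry of $Q_1$. Its conditional variance given $\tilde G_{-1}$ has expectation at most $C/m$, by Lemmas \ref{tools}(a) and \ref{apriori}. Its conditional mean is the corresponding entry of $\Phi(\tilde G_{-1})$. By the Efron--Stein inequality, the variance of that entry is at most the sum over $j\ge2$ of the mean squared effects of omitting block $j$. By (\ref{phi}) and (\ref{loo}), this sum is at most $C/B$. Hence
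\begin{equation}\label{varQ}
E\|Q_1-\Phi(\bar G)\|^2+E\|\Phi(\tilde G_{-1})-\Phi(\bar G)\|^2\le Cq^2/B.
\end{equation}
Together with (\ref{phi}) and (\ref{loo}), this bounds the first term in the lemma.

For the second term, put $R=(K+Q_1)^{-1}-\kappa^{-1}I$. By (\ref{fix}), $R=-\kappa^{-1}(K+Q_1)^{-1}(Q_1-\Phi(\bar G))$, so $E\|R\|^2\le Cq^2/B$. The second line of (\ref{wood}) gives
\[
I=\tilde G+\sum_j\tilde G_{-j}\tilde Z_j(K+Q_j)^{-1}\tilde Z_j'.
\]
Take expectations and use $E\tilde Z_1\tilde Z_1'=\ell\Sigma$:
\[
I=E\tilde G+(m/\kappa)\bar G\Sigma+B\,E(\tilde G_{-1}\tilde Z_1R\tilde Z_1').
\]
Multiplying on the right by $G_\kappa$ and rearranging,
\[
\bar G-G_\kappa=E(\tilde G_{-1}-\tilde G)G_\kappa-B\,E(\tilde G_{-1}\tilde Z_1R\tilde Z_1'G_\kappa).
\]
The matrix $G_\kappa$ commutes with $\Sigma$ and has norm at most one. By (\ref{loo}), (\ref{small}) and H\"older's inequality,
\[
\tn{\bar G-G_\kappa}\le\frac CB+B\,E\big(\|\Sigma^{1/2}\tilde G_{-1}\tilde Z_1\|_F\,\|R\|\,\|\Sigma^{1/2}G_\kappa\tilde Z_1\|_F\big)\le CqB^{-1/2}.
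\]
Now apply (\ref{phi}).
\end{proof}

\begin{lem}\label{couple}
(a) $E\tn{G-\tilde G}\le C\ell^{-1/4}$. (b) $E\|\hat\Phi(G)-\Phi(G)\|\le CqB^{-1/2}$ and $E\|\hat\Phi(I)-\Phi(I)\|^2\le Cq^2/B$.
\end{lem}

\begin{proof}
Let $\tau_s=\sum_{h\ge s}\psi_h$, so that $\sum_{s\ge1}\tau_s\le C$.

(a) Let $Y_j=Z_j-\tilde Z_j$ and $Y=Z-\tilde Z$. Then
\[
G-\tilde G=-GY\bK^{-1}\tilde Z'\tilde G-GZ\bK^{-1}Y'\tilde G.
\]
By (\ref{half}) and $\|\Sigma^{1/2}\|_F\le C$,
\begin{equation}\label{GG}
\tn{G-\tilde G}\le C\big(\|\Sigma^{1/2}GY\|_F+\|\Sigma^{1/2}\tilde GY\|_F\big).
\end{equation}
A column of $Y_j$ at position $s\in\{1,\dots,\ell\}$ in its block involves only lags $h\ge s$. Hence $EY_jY_j'\preceq C\Sigma$ and $\|Y_j\|_{(8)}\le C\sum_s\tau_s\le C$.

Let $V_j$ consist of the innovations in block $j$ and the copies drawn for that block. For $i\ge1$, redrawing $V_{j-i}$ changes $Y_j$ by at most
\[
C\sum_{s=1}^\ell\ \sum_{s+(i-1)\ell\le h<s+i\ell}\psi_h
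\]
in the norm $\|\cdot\|_{(8)}$. The sum of these bounds over $i$ is at most $C$. Lemma \ref{tools}(b) applied to $Y_jY_j'$ therefore gives $\|YY'-EYY'\|_{(4)}\le C\sqrt B$.

Let $D$ be $G$ or $\tilde G$, and put $\gamma=\|\Sigma^{1/2}D\Sigma^{1/2}\|_F$. Then $\|D\Sigma D\|_F\le\gamma$, and
\[
\|\Sigma^{1/2}DY\|_F^2=\tr(D\Sigma D\,YY')\le CB\gamma^2+\gamma\|YY'-EYY'\|_F.
\]
By Lemma \ref{apriori}, the expectation is at most $C(B/m+\sqrt{B/m})\le C\ell^{-1/2}$. Substitute this in (\ref{GG}).

(b) First let $D$ be non-random with $\|D\|\le1$. An entry of $\hat\Phi(D)$ is the average over $B$ dates of a process $X_t=z_{at}'Dz_{a',t-s}$ with $s\ge0$. For this process $\|X_t-X_t^{(h)}\|_{(4)}\le C(\psi_h+\psi_{h-s})$, where $\psi_h=0$ for $h<0$. Lemma \ref{tools}(b) gives
\begin{equation}\label{fixedD}
E\|\hat\Phi(D)-\Phi(D)\|^2\le Cq^2/B.
\end{equation}
For $t>m$, obtain $z_{at}^\dagger$ from $z_{at}$ by replacing the sequence $(v_s)_{s\le m}$ by one independent copy. The new process has the same law as the old one and is independent of $G$. So (\ref{fixedD}) holds for it with $D=G$. Since $\|z_{at}-z_{at}^\dagger\|_{(8)}\le C\tau_{t-m}$, the replacement changes each entry of $\hat\Phi(G)$ by at most $CB^{-1}\sum_s\tau_s\le C/B$ in $L^2$. This proves (b).
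\end{proof}

\paragraph{Proof of Proposition \ref{ridge}.}
By (\ref{kappa}), Lemma \ref{couple}(b) and Chebyshev's inequality, $P(\cE^c)\le Cq^2/B\le CT^{-1/4}$. Convergence on $\cE$ follows from the contraction property. That property and (\ref{fix}) also give, on $\cE$,
\[
\|\hat K_\kappa-K^\circ\|\le\tfrac43\|\hat\Phi(G(K^\circ))-\Phi(\bar G)\|.
\]
By Lemmas \ref{iid} and \ref{couple} and (\ref{phi}), the right side has expectation at most $C(qB^{-1/2}+\ell^{-1/4})\le CT^{-1/16}$. Finally,
\[
\hat\Phi(\hat G_\kappa)-\Phi(G_\kappa)=(K^\circ-\hat K_\kappa)+\{\Phi(\bar G)-\Phi(G_\kappa)\},
\]
and Lemma \ref{iid} bounds the last term. \qed

\paragraph{Proof of Theorem \ref{upper}.}
We first derive a bound for any weights $c_j$ that sum to one and for which $W$ in (\ref{filter}) satisfies $W\succeq0$ and $\tr W\ge cn$. By (\ref{R}),
\[
|E(z_{a,t+h}'G_\kappa z_{a't})|\le C\sum_i\psi_i\psi_{i+|h|},
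\]
so $\|U'\Phi(G_\kappa)U-S(G_\kappa)\|\le C/\ell$. As $\|U\|=1$, Proposition \ref{ridge} gives
\[
E\big[\|\hat S-S(W)\|1_{\cE}\big]\le CT^{-1/16}\sum_j|c_j|.
\]
By Proposition \ref{infeas}, $S_{xx}(W)\succeq c'I$ for a constant $c'>0$. On the event that $\cE$ holds and $\|\hat S-S(W)\|\le c'/2$,
\[
\|\hat\beta_{ER}-\beta\|\le C\|\hat S_{xy}-\hat S_{xx}\beta\|\le C\{r\|\Sigma W\|+\|\hat S-S(W)\|\}.
\]
Off this event the error is at most $2M$. Markov's inequality therefore yields
\begin{equation}\label{generic}
E\|\hat\beta_{ER}-\beta\|\le C\Big\{r\|\Sigma W\|+T^{-1/16}\sum_j|c_j|\Big\}.
\end{equation}

Now take the weights (\ref{weights}). By Lemma \ref{fejer}(a), $W\succeq0$ and $\|\Sigma W\|\le4\kappa_0/(mJ^2)$. At least half of the eigenvalues $\lambda$ of $\Sigma$ are at most $2\tr\Sigma/n$. For these, (\ref{kappa}) and $m\le T/2$ give $m\lambda/\kappa_0\le T/(4n)\le J^{-2}$. Hence $\tr W\ge n/8$ by Lemma \ref{fejer}(b). The first bound follows from (\ref{generic}) and Lemma \ref{fejer}(c). For the stated $J$ we have $J^{-2}\le C/\log^2T+T/n$, and $(8e)^J\le8eT^{1/32}$ because $\log(8e)<100/32$. \qed

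\paragraph{Proof of Proposition \ref{imit}.}
Write $J=J_N$. Since $2N/(3T)\ge4/3$,
\begin{equation}\label{JN}
8\le J\le9+\frac{8\log(3T/2)}{\log(2N/(3T))}\le C\log T\le T/4.
\end{equation}
Let $\|\cdot\|_1$ be the total mass norm of a signed measure. It is lower semicontinuous under weak convergence.

\emph{Step 1: the measures.} Take as nodes the $J$ extreme points of the Chebyshev polynomial $\mathsf T_{J-1}$, transferred to $[\varepsilon,1]$. Let $\rho$ give each node the value at zero of its Lagrange basis polynomial. Then
\begin{equation}\label{rho}
\int h\,d\rho=h(0)\quad\text{for every polynomial $h$ of degree less than $J$.}
\end{equation}
The masses of $\rho$ alternate in sign, as do the values $\pm1$ of the Chebyshev polynomial at the nodes. Applying (\ref{rho}) to that polynomial gives
\[
\|\rho\|_1=\mathsf T_{J-1}\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)\le\Big(\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}\Big)^{J-1}\le\varrho.
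\]
Let $\mu_+$ and $\mu_-$ be the positive and negative parts of $\delta N\sigma^{-1}\rho(d\sigma)$. They satisfy the two stated bounds.

\emph{Step 2: adding one trend.} Let $P_\sigma$ be the law of $N^{-1}(\sum_{j\le N}g_jg_j'+\sigma g_0g_0')$, for $\sigma\in[0,1]$. We claim that for every finitely supported signed measure $\nu$ on $[0,1]$,
\begin{equation}\label{one}
\Big\|\int P_\sigma\,d\nu\Big\|_1^2\le\sum_{l\ge0}\omega_l\Big(\int(1-\sigma)^ld\nu\Big)^2,\qquad\omega_l=\prod_{i=0}^{l-1}\frac{T+2i}{N+1+2i}.
\end{equation}
We use the randomly rotated spiked model, as in Onatski, Moreira and Hallin (2013). Let $e$ be uniform on the unit sphere of $\mathbb R^{N+1}$. Given $e$, let $X$ have $T$ independent $N(0,I-(1-\sigma)ee')$ columns. Then $X'X/N$ has law $P_\sigma$. For $\sigma>0$, let $\mathcal L_\sigma$ be the density of $X$ with respect to the standard Gaussian law. Let $\tilde e$ be an independent copy of $e$. Gaussian integration shows that, under the standard Gaussian law,
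\begin{align*}
E\mathcal L_\sigma\mathcal L_{\sigma'}&=E\{1-(1-\sigma)(1-\sigma')(e'\tilde e)^2\}^{-T/2}\\
&=\sum_{l\ge0}\frac{(T/2)_l}{l!}\,\frac{(1/2)_l}{((N+1)/2)_l}\,(1-\sigma)^l(1-\sigma')^l,
\end{align*}
where $(x)_l$ is the rising factorial. Since $(1/2)_l\le l!$, the $l$th coefficient is at most $\omega_l$. The $L^1$ norm of $\int\mathcal L_\sigma d\nu$ is at most its $L^2$ norm, and passing from $X$ to $X'X/N$ cannot increase $\|\cdot\|_1$. This proves (\ref{one}) when $\nu$ has no atom at zero.

We next bound the coefficients. By (\ref{JN}), $\omega_J\le(3T/(2N))^J\le N^{-8}$. Since $N+1\ge T+8$, for $l>J$ a telescoping product gives
\[
\frac{\omega_l}{\omega_J}\le\prod_{i=J}^{l-1}\frac{T+2i}{T+2i+8}\le\Big(\frac{T+2J+6}{2l}\Big)^4\le\Big(\frac Tl\Big)^4.
\]
Therefore
\begin{equation}\label{tail}
\sum_{l>J}l^2\omega_l\le T^4N^{-8}.
\end{equation}
In particular $\sum_l\omega_l<\infty$. An atom of $\nu$ at zero is now covered by moving it to $\sigma>0$ and letting $\sigma\downarrow0$.

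\emph{Step 3: adding a Poisson number of trends.} Let $R_\sigma$ be the law of $\sigma g_0g_0'/N$, and let $\mathcal A_\mu=\int(R_\sigma-R_0)d\mu$. In the commutative convolution algebra of finite signed measures, the law of $Q(\mu)$ is $P_0*\exp(\mathcal A_\mu)$. For two finite measures $\mu$ and $\mu'$,
\[
P_0*\{\exp(\mathcal A_\mu)-\exp(\mathcal A_{\mu'})\}=\int_0^1P_0*(\mathcal A_\mu-\mathcal A_{\mu'})*\exp(\mathcal A_{x\mu+(1-x)\mu'})\,dx.
\]
The last factor is a probability measure, and $P_0*R_\sigma=P_\sigma$. So the $\|\cdot\|_1$ distance between the laws of $Q(\mu)$ and $Q(\mu')$ is at most $\|\int(P_\sigma-P_0)\,d(\mu-\mu')\|_1$.

Take $\mu=\mu_+$, and let $\mu'$ be $\mu_-$ plus an atom of mass $\delta N/s$ at a point $s\in(0,1]$. Put $h_l(\sigma)=\{1-(1-\sigma)^l\}/\sigma$. This is a polynomial of degree $l-1$ with $0\le h_l\le l$ on $[0,1]$. By (\ref{one}), the squared distance is at most
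\[
(\delta N)^2\sum_{l\ge1}\omega_l\Big(\int h_l\,d\rho-h_l(s)\Big)^2.
\]
Let $s\downarrow0$. By the law of large numbers, $Q(\mu')$ converges weakly to $Q(\mu_-)+\delta I_T$. The terms with $l\le J$ tend to zero by (\ref{rho}). By (\ref{tail}), the remaining terms contribute at most $(2\delta\varrho N)^2T^4N^{-8}\le4N^{-2}$. The total variation distance is half of the $\|\cdot\|_1$ distance, so it is at most $1/N$. \qed

\paragraph{Proof of Theorem \ref{lower}.}
The upper bound follows from Theorem \ref{upper}. For the lower bound it suffices to take $k=1$, since further regressors can be independent random walks with zero coefficients.

Let $N$, $\delta$ and $\mu_\pm$ be as in Proposition \ref{imit}. Draw the numbers $\{\sigma_j\}$ of (\ref{Q}) for $\mu_+$, and let $A_+$ have independent columns $N(0,(\sigma_j/N)I_n)$. Define $A_-$ in the same way from $\mu_-$, independently. Partition $\eta_t$ conformably into $\eta_t^+$ and $\eta_t^-$, and put $a_t^\pm=A_\pm\eta_t^\pm$. For $\varsigma\in\{-1,1\}$, define a prior by
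\[
\beta=\varsigma\delta,\qquad\Gamma_1=(A_+,\ A_-),\qquad\Lambda=\varsigma\big(-(1+\delta)A_+,\ (1-\delta)A_-\big),
\]
with standard normal shocks and with $\alpha$, $F_0$ and $\xi_{10}$ equal to zero. Then
\[
\Delta x_{1t}=\zeta_t+a_t^++a_t^-,\qquad\Delta(y_t-u_t)=\varsigma(\delta\zeta_t-a_t^++a_t^-).
\]

Given the $\sigma_j$ and the trend increments, the rows of the $n\times T$ matrix $a^\pm=(a_1^\pm,\dots,a_T^\pm)$ are independent $N(0,Q(\mu_\pm))$ vectors. By Proposition \ref{imit}, at a cost of $1/N$ in total variation we may replace $a^+$ by $\tilde a^-+\sqrt\delta\,g$. Here $\tilde a^-$ is an independent copy of $a^-$, and $g$ is an independent standard Gaussian matrix. After this replacement, the pair of increments is
\[
\big(\zeta_t+\sqrt\delta g_t,\ \varsigma(\delta\zeta_t-\sqrt\delta g_t)\big)+\big(\tilde a_t^-+a_t^-,\ \varsigma(a_t^--\tilde a_t^-)\big).
\]
The two components of the first term are Gaussian and uncorrelated, so its law does not depend on $\varsigma$. Neither does the law of the second term, because $a^-$ and $\tilde a^-$ are exchangeable. The two terms are independent of each other and of $u$. Hence the laws of the data under the two priors are within $2/N$ in total variation.

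Suppose that each prior gives probability at least $4/5$ to a class of models. For any estimator, the probabilities of $|\hat\beta-\beta|\ge\delta$ under the two priors sum to at least $1-2/N$. Thus, over that class,
\begin{equation}\label{fuzzy}
\sup E|\hat\beta-\beta|\ge\delta\Big(\frac12-\frac1N-\frac15\Big)\ge\frac\delta4.
\end{equation}

It remains to check membership in $\cG$. We have $\tr L\le5(\|A_+\|_F^2+\|A_-\|_F^2)$, which has expectation at most $15n$. Since $M\ge300$, $P(\tr L>Mn)\le1/20$. Choose
\[
N=2T,\qquad\varepsilon=J_N^{-2},\qquad\delta=\min\Big\{\frac19,\ \frac r{1800\,TJ_N^2}\Big\}.
\]
Then $\varrho=9$, and the number $p-2N$ of Poisson points has expectation at most $18\delta TJ_N^2\le r/100$. As $r-2N\ge r/5$, $P(p>r)\le1/20$. So (\ref{fuzzy}) holds for $\cG$, and (\ref{JN}) completes the proof. \qed

\paragraph{Proof of Theorem \ref{main}.}
If $r/(T\log^2T)$ is bounded away from zero along a subsequence, then eventually $r\ge5T$ along it. Theorem \ref{lower} shows that $\cR\not\to0$.

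Conversely, let $r=o(T\log^2T)$. By discarding periods we may replace $T$ by $\min(n,T)$. This preserves the hypothesis because $r<n$ eventually, so assume $n\ge T$. It suffices to consider subsequences along which $r/n\to\gamma\in[0,1)$. If $\gamma=0$, Theorem \ref{upper} applies. Let $\gamma>0$, so that $n=o(T\log^2T)$.

\emph{Step 1: a criterion.} Fix $\varepsilon\in(0,1]$ and a positive integer $H$. For $\|b\|\le M$, let $e_t(b)=y_t-\sum_ab_ax_{at}$ and
\[
z_t(b)=(nH)^{-1/2}\{e_{tH}(b)-e_{(t-1)H}(b)\},\qquad t=1,\dots,\lfloor T/H\rfloor.
\]
In the notation of Lemma \ref{rep}, $\Delta e_t(b)=D(b)\tilde w_t$, where $D(b)=D_0-\sum_ab_aD_a$ and $\|D(b)\|_F^2\le Cn$. Let $V_H=H^{-1}\Var(\sum_{t=1}^H\tilde w_t)$, and let $V_\infty$ be its limit. Then $\|V_H-V_\infty\|\le C/H$. Define
\[
\Sigma_b=\Var z_t(b)=D(b)V_HD(b)'/n,\qquad\Omega_b=D(b)V_\infty D(b)'/n.
\]
Then $\|\Sigma_b-\Omega_b\|_*\le C/H$ and $\|\Omega_b-\Omega_\beta\|_*\le C\|b-\beta\|$. By Assumption \ref{trend}, $\rank\Omega_\beta\le r$ and $\Omega_b\succeq\|b-\beta\|^2I/(Mn)$.

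For $X\succeq0$, let $\varphi(X)=n^{-1}\tr\{X(X+\varepsilon I/n)^{-1}\}$. Mirsky's inequality for eigenvalues gives $|\varphi(X)-\varphi(Y)|\le\|X-Y\|_*/\varepsilon$. Therefore
\begin{equation}\label{sep}
\frac{\|b-\beta\|^2}{\|b-\beta\|^2+M\varepsilon}-\frac C{H\varepsilon}\le\varphi(\Sigma_b)\le\frac rn+\frac C\varepsilon\Big(\|b-\beta\|+\frac1H\Big).
\end{equation}

\emph{Step 2: estimating the criterion.} In this step $b$, $H$ and $\varepsilon$ are fixed, and constants, including $\kappa_0$, may depend on $H$. The last innovation in $\sum_{t=1}^H\tilde w_t$ has coefficient $\Pi_0$, so $V_H\succeq I/(MH)$. Stack $H$ consecutive innovations into one vector. As in Lemma \ref{rep}, the single series $z_t(b)$ then satisfies (\ref{R}) with $\Sigma=\Sigma_b$. Apply Proposition \ref{ridge} to it with $k=0$, and let $\ell$ and $m$ refer to the sample size $\lfloor T/H\rfloor$. Since $\ell^{-1}\tr\Phi(G_\kappa)=\tr(\Sigma_bG_\kappa)$, this trace is estimated on $\cE$ with mean error at most $CT^{-1/16}$.

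Let $s_0=m\varepsilon/(n\kappa_0)\le1/2$ and $g_0(s)=s_0/(s_0+s)$. Then
\[
\varphi(\Sigma_b)=\varepsilon^{-1}\tr\{\Sigma_b\,g_0(m\Sigma_b/\kappa_0)\}.
\]
Take $f$ from Lemma \ref{fejer} with $J=\lceil(\log T)/100\rceil$, and put
\[
g(s)=g_0(s)\Big\{1+\frac{sf(s)}{s_0f(-s_0)}\Big\}.
\]
The pole at $-s_0$ cancels and $g$ vanishes at infinity. Hence
\[
g(s)=\sum_jc_j'\frac{d_j^2}{d_j^2+s},\qquad c_j'=\frac{c_jd_j^2}{(d_j^2-s_0)f(-s_0)}.
\]
By Lemma \ref{fejer}, $\sum_j|c_j'|\le2(8e)^J\le CT^{1/32}$ and $\sup_{s\ge0}|g-g_0|\le4/(J^2s_0)$. The last bound tends to zero because $n=o(T\log^2T)$. It follows that
\[
\hat\varphi(b)=(\varepsilon\ell)^{-1}\sum_jc_j'\tr\hat\Phi(\hat G_{\kappa_j}),
\]
set to zero off $\cE$, satisfies $\hat\varphi(b)-\varphi(\Sigma_b)\to0$ in probability, uniformly over $\cP$.

\emph{Step 3: minimization.} Fix $\delta>0$ and put $\chi=(1-\gamma)/4$. Choose $\varepsilon$ so that $\delta^2/(\delta^2+M\varepsilon)>\gamma+3\chi$. Then choose a large $H$ and a fine finite grid in the ball of radius $M$. By (\ref{sep}), these can be chosen so that the grid point nearest to $\beta$ has $\varphi(\Sigma_b)\le r/n+\chi$, while every grid point with $\|b-\beta\|\ge\delta$ has $\varphi(\Sigma_b)\ge\gamma+2\chi$. By Step 2, the minimizer of $\hat\varphi$ over the grid is within $\delta$ of $\beta$ with probability tending to one, uniformly over $\cP$. Thus $\limsup\cR\le\delta$, and $\delta$ is arbitrary. \qed

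\paragraph{Proof of Theorem \ref{pervthm}.}
\emph{Upper bound.} We may assume that $r/n$ is below a small constant, since the risk never exceeds $2M$. By Lemma \ref{rep} and Assumption \ref{perv}, the eigenvalues of $\Sigma$ lie in $[0,C/n]\cup[c/r,C_1/r]$, and we can take $C_1$ so that $\|\Sigma\|\le C_1/r$. Let $\bar s=C_1m/(\kappa_0r)$, and use
\[
f(s)=(1-s/\bar s)^{J-1}\prod_{j=1}^J\frac{d_j^2}{d_j^2+s}.
\]
This has the form (\ref{filter}) with
\[
c_j=(1+d_j^2/\bar s)^{J-1}\prod_{l\ne j}\frac{d_l^2}{d_l^2-d_j^2}.
\]
Each factor of the product has modulus at most $2J/|l-j|$. As in Lemma \ref{fejer}(c), $\sum_j|c_j|\le e(C_2r/T)^{J-1}$ for a constant $C_2\ge1$. Choose
\[
J=1+\Big\lfloor\min\Big\{\frac{\log T}{32\log(C_2r/T)},\ \frac nr\Big\}\Big\rfloor,
\]
so that $\sum_j|c_j|\le eT^{1/32}$.

We have $W\succeq0$ and $\|\Sigma W\|\le C/n+(C/r)e^{-cJ}$. For at least half of the eigenvalues $s$ of $m\Sigma/\kappa_0$, both $s$ and $s/\bar s$ are at most $Cr/n\le1/2$. For these, $f(s)\ge\exp(-2Js/\bar s-Js)\ge c$. So $\tr W\ge cn$, and (\ref{generic}) bounds the risk by
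\[
C\big(r/n+e^{-cJ}+T^{-1/32}\big).
\]
This gives the claim, because $e^{-cn/r}\le Cr/n$, $\log(C_2r/T)\le C\log(r/T)$ and $T^{-1/32}\le e^{-\vartheta/32}$.

\emph{Lower bound.} Use the priors in the proof of Theorem \ref{lower} with
\[
N=\lfloor2r/5\rfloor,\qquad\varepsilon=1/4,\qquad\delta=3^{-J_N}/160.
\]
Then $N\ge\max(2T,r/3)$ and $\varrho=3^{J_N}$. The expected number of Poisson points is at most $4\delta N\varrho\le r/100$. As before, $p\le r$ and $\tr L\le Mn$ with probability at least $9/10$.

We can write $L=XDX'$, where $X$ is an $n\times p$ standard Gaussian matrix and $D$ is diagonal with entries in $[1/(5N),5/N]$. When $p\le r\le n/16$, (\ref{DS}) places the singular values of $X$ in $[\sqrt n/2,3\sqrt n/2]$ with probability at least $1-2e^{-n/32}$. The nonzero eigenvalues of $L$ then lie in $[n/(8r),34n/r]$, so Assumption \ref{perv} holds. Hence (\ref{fuzzy}) applies. By (\ref{JN}), $J_N\le C(1+\vartheta)$, so $\delta\ge ce^{-C\vartheta}$.

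The last statement holds because $1/\vartheta=\log r/\log T-1$. \qed

\paragraph{Proof of Proposition \ref{cond}.}
Let $g=(g_1,\dots,g_T)$ be an $n\times T$ standard Gaussian matrix, and put $\Gamma_1=g(\bet_0'\bet_0)^{-1}\bet_0'$. Then $\Gamma_1\bet_0=g$ and $E\|\Gamma_1\|_F^2=n\tr(\bet_0'\bet_0)^{-1}\le n$. Consider the two priors $(\beta,\Lambda)=(0,\Gamma_1)$ and $(\beta,\Lambda)=(1,-\Gamma_1)$. Given $\bet=\bet_0$, the pair $(\Delta x_{1t},\Delta(y_t-u_t))$ is $(\zeta_t+g_t,g_t)$ under the first and $(\zeta_t+g_t,\zeta_t)$ under the second. The two laws coincide. Under either prior, $P(\tr L>Mn)\le2/M$. The supremum is therefore at least $1/2-2/M\ge0.49$. The last statement follows from (\ref{DS}), since $\sqrt5-1>1$. \qed

\end{document}
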